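\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\vep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\vro}{\varrho}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\boldsymbol{n}}
\newcommand{\mt}{\widetilde{\boldsymbol{\mu}}}
\newcommand{\mh}{\widehat{\boldsymbol{\mu}}}
\newcommand{\Qt}{\widetilde{\mathscr{Q}}}
\newcommand{\Qh}{\widehat{\mathscr{Q}}}

\begin{document}

\title{\bf A Short Proof of the Inverse Sampling Theorem for Bounded Variable Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of Chen's theorem on estimating the mean of
a $[0,1]$-valued random variable by sampling until the sum reaches a threshold. All seven statements
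of the theorem are obtained with their original constants and ranges. The four probability bounds
come from one application of Markov's inequality, and the three statements on thresholds come from
comparing values of the function $re^{1-r}$. Furthermore, we show that the sharper error bound which
Chen obtained for Bernoulli variables holds for all variables with values in $[0,1]$.
\end{abstract}

\section{Introduction}

Many Monte Carlo computations ask for the mean $\mu$ of a random variable with values in $[0,1]$, up
to a relative error $\vep$ and with probability of failure at most $\de$. No sample size fixed in
advance can serve for all small $\mu$. A natural remedy, which goes back to Haldane \cite{Haldane}
for Bernoulli variables, is to fix the sample sum instead and let the sample size be random. One must
then decide how large that sum should be.

Dagum et al.\ \cite{Dagum} proposed an explicit threshold for bounded variables, and Cheng
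\cite{Cheng} proposed a smaller one. Chen \cite{Chen} pointed out gaps in both arguments and proved a
theorem which gives error bounds for two estimators, implicit and explicit thresholds, and tail
bounds for the sample size. His proof rests on seven lemmas, among them Hoeffding's inequality and
three studies of its exponent by differentiation. The same route is taken in his work on confidence
intervals \cite{ChenInterval} and truncated sampling \cite{ChenTrunc}. In \cite{ChenProb}, he
recovers the explicit threshold for Bernoulli variables as a limit of the truncated theory. Nguyen et
al.\ \cite{Nguyen} analyze a different threshold by martingale methods, while Mendo and Hernando
\cite{Mendo} and Huber \cite{Huber} obtain sharper guarantees for Bernoulli variables. For the
theorem as a whole, we know of no proof other than the original one.

In this paper, we prove the whole theorem from two short lemmas. The probabilistic tool is classical:
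it is Chernoff's exponential method \cite{Chernoff}, with Hoeffding's convexity bound
\cite{Hoeffding}. What we contribute is an arrangement in which Hoeffding's exponent never has to be
studied, together with direct comparisons that replace the analysis of the thresholds. No
concentration inequality and no result of \cite{Chen} is assumed.

Section 2 states the theorem and compares the two proofs. Section 3 extends the error bound of
inverse binomial sampling to bounded variables, and Section 4 concludes. The proofs occupy Appendices
A and B.

We write $\E[\cdot]$ for expectation, and $\lfloor x\rfloor$ and $\lceil x\rceil$ for $x$ rounded
down and up to an integer. Partial sums are written $S_k=X_1+\dots+X_k$, with $S_0=0$.

\section{General Inverse Sampling}

Let $X_1,X_2,\dots$ be i.i.d.\ with values in $[0,1]$ and mean $\mu\in(0,1)$. Given a threshold
$\ga>0$, {\it inverse sampling} stops at the almost surely finite time
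\[
\n=\min\{k\ge1: S_k\ge\ga\}.
\]
The two estimators of interest are $\mt=\ga/\n$ and, for $\ga>1$, $\mh=(\ga-1)/(\n-1)$. The following
result is Theorem 1 of \cite{Chen}.

\begin{theorem}[Chen]\label{main}
For $\vep,\de\in(0,1)$, put
\begin{align*}
\Qt(\vep,\ga)&=(1+\vep)^{-\ga}\exp\left(\frac{\vep\ga}{1+\vep}\right)
 +\left(\frac{\ga-1+\vep}{\ga-\vep\ga}\right)^{\ga}
  \exp\left(\frac{1-\vep\ga-\vep}{1-\vep}\right),\\
\Qh(\vep,\ga)&=(1+\vep)^{-\ga}\exp\left(\frac{\vep\ga}{1+\vep}\right)
 +\left(\frac{\ga-1}{\ga-\vep\ga}\right)^{\ga}
  \exp\left(\frac{1-\vep\ga}{1-\vep}\right),\\
\Gamma&=\frac{(1+\vep)\ln\frac2\de}{(1+\vep)\ln(1+\vep)-\vep}.
\end{align*}
\begin{enumerate}
\item[(I)] If $\ga>1$ and $\ga>\frac{1-\vep}{\vep}$, then
$\Pr\{|\mt-\mu|\ge\vep\mu\}\le\Qt(\vep,\ga)$.

\item[(II)] If $\ga>\frac1\vep$, then $\Pr\{|\mh-\mu|\ge\vep\mu\}\le\Qh(\vep,\ga)$.

\item[(III)] On $(\frac{1-\vep}{\vep},\infty)$, the function $\Qt(\vep,\cdot)$ is strictly decreasing
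and takes the value $\de$ at exactly one point $\wt\ga$.

\item[(IV)] On $(\frac1\vep,\infty)$, the function $\Qh(\vep,\cdot)$ is strictly decreasing and takes
the value $\de$ at exactly one point $\wh\ga$.

\item[(V)] These points satisfy
\[
(1-\vep)\wh\ga<\wt\ga<\wh\ga<\Gamma
<\frac{(1+\vep)\ln\frac2\de}{(2\ln2-1)\vep^2}
<\frac{4(e-2)(1+\vep)\ln\frac2\de}{\vep^2}
\]
and $\lim_{\de\to0}\wt\ga/\Gamma=\lim_{\vep\to0}\wt\ga/\Gamma=1$.

\item[(VI)] If $\ga>1$ and $\vro>\frac\mu\ga$, then
\[
\Pr\left\{\n\ge\frac{\ga(1+\vro)}{\mu}\right\}\le
\left(1+\vro-\frac\mu\ga\right)^{(1+\vro-\frac\mu\ga)\frac\ga\mu}
\left(\frac{1-\mu}{1+\vro-\frac\mu\ga-\mu}\right)^{(1+\vro-\frac\mu\ga-\mu)\frac\ga\mu}.
\]

\item[(VII)] If $\ga>1$ and $0<\vro<1-\mu$, then
\[
\Pr\left\{\n\le\frac{\ga(1-\vro)}{\mu}\right\}\le
(1-\vro)^{(1-\vro)\frac\ga\mu}
\left(\frac{1-\mu}{1-\vro-\mu}\right)^{(1-\vro-\mu)\frac\ga\mu}.
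\]
\end{enumerate}
\end{theorem}

The proof is in Appendix A. Statements (I)--(V) at once give Chen's explicit sampling rule.

\begin{corollary}
If $\ga\ge\Gamma$, then each of $\mt$ and $\mh$ has relative error less than $\vep$ with probability
greater than $1-\de$.
\end{corollary}

Our proof departs from that of \cite{Chen} in three places.

First, the sample size is rounded {\it before} the parameter of the exponential bound is chosen. In
\cite{Chen}, the optimized bound is applied at a rounded sample size. Lemmas 5 and 7 of that paper
then undo the rounding, Lemma 6 removes the dependence on $\mu$, and several boundary cases are
treated separately. While the parameter is still free, the bound is an exponential function of the
sample size, so the effect of rounding is plain. One choice of the parameter then gives (I) and (II),
and another gives (VI) and (VII). The first choice is that of the multiplicative Chernoff bound,
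which is known to tolerate replacing the expectation by an estimate of it; see \cite{Doerr}. For
Bernoulli variables, rounding can also be avoided by using the generating function of $\n$ itself, as
in \cite[Lemma 8]{Chen} and \cite{Janson}.

Second, $\Qt$ and $\Qh$ are treated as members of one family of sums of two powers. Statements (III)
and (IV) and the first two inequalities of (V) can then be read off from the bases and the exponents.
Both limits follow from a single two-sided estimate. Its lower half consists of two bounds which Chen
uses for the Bernoulli threshold in \cite[Theorem 2]{Chen}.

Third, the inequality $\wh\ga<\Gamma$, which justifies the explicit rule, is reduced to the identity
$(1-\vep^2)/(1-\vep)=1+\vep$. This replaces Lemma 3 of \cite{Chen}, where an auxiliary function is
constructed, its derivative is computed, and a cubic polynomial is maximized.

\section{The Inverse Binomial Bound}

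For Bernoulli variables and integer $\ga$, Theorem 2 of \cite{Chen} bounds the error probability of
$\mt$ by a quantity smaller than $\Qt$. The inequality behind our proof shows that neither
restriction is needed.

\begin{theorem}\label{binomial}
In the setting of Section 2, for every $\vep\in(0,1)$ and every real $\ga\ge1$,
\[
\Pr\{|\mt-\mu|\ge\vep\mu\}\le
(1+\vep)^{-\ga}\exp\left(\frac{\vep\ga}{1+\vep}\right)
+(1-\vep)^{-\ga}\exp\left(-\frac{\vep\ga}{1-\vep}\right).
\]
\end{theorem}

The proof is in Appendix B. This result sharpens statement (I), and it plays no part in the proof of
Theorem \ref{main}.

\section{Concluding Remarks}

Chen's theorem follows from Markov's inequality, the unimodality of $re^{1-r}$ and Taylor's formula.
The same argument shows that his analytical error bound for inverse binomial sampling may be used
with any distribution on $[0,1]$.

\appendix

\section{Proof of Theorem 1}

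Put
\[
a=\frac1{1+\vep},\qquad b=\frac1{1-\vep},\qquad h(r)=re^{1-r}.
\]
The function $h$ increases strictly on $(0,1]$ to $h(1)=1$ and decreases strictly on $[1,\infty)$.
For $c>0$, define
\begin{equation}\label{family}
Q_c(\ga)=h(a)^{\ga}+h\left(b-\frac c\ga\right)^{\ga}
\qquad\text{for }\ga>\frac{c}{b-1}.
\end{equation}
The domain consists of the positive $\ga$ for which $b-c/\ga>1$. Substitution shows that
$\Qt(\vep,\cdot)=Q_1$ and $\Qh(\vep,\cdot)=Q_b$, with domains $\ga>\frac{1-\vep}\vep$ and
$\ga>\frac1\vep$ respectively.

\begin{lemma}\label{tail}
Let $\ga>0$ and define
\[
T(r)=\begin{cases}
\Pr\{\n\le r\ga/\mu\} & \text{for } 0<r<1,\\
\Pr\{\n\ge r\ga/\mu+1\} & \text{for } r>1.
\end{cases}
\]
Then $T(r)\le h(r)^\ga$. If $r>\mu$, then also
\begin{equation}\label{sharp}
T(r)\le r^{r\ga/\mu}\left(\frac{1-\mu}{r-\mu}\right)^{(r-\mu)\ga/\mu}.
\end{equation}
\end{lemma}

\begin{proof}
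Let $x=r\ga/\mu$. If $r<1$, take $k=\lfloor x\rfloor$ and any $s>1$; the event defining $T(r)$ is
$\{S_k\ge\ga\}$. If $r>1$, take $k=\lceil x\rceil$ and any $s\in(0,1)$; the event is $\{S_k<\ga\}$.
Put $m=1+\mu(s-1)>0$. In both cases $m^k\le m^x$, and $s^{S_k}\ge s^\ga$ on the event. By convexity
$s^{X_i}\le1+X_i(s-1)$, so $\E[s^{X_i}]\le m$. Markov's inequality and independence give
\begin{equation}\label{markov}
T(r)\le s^{-\ga}\,\E[s^{S_k}]\le s^{-\ga}m^k\le s^{-\ga}m^x.
\end{equation}
Each of the following two values of $s$ lies on the required side of $1$. For $s=1/r$, the bound
$m\le e^{\mu(s-1)}$ yields $T(r)\le r^\ga e^{\ga(1-r)}=h(r)^\ga$. For $s=\frac{1-\mu}{r-\mu}$, we
have $m=rs$, so $T(r)\le r^xs^{x-\ga}$, which is \eqref{sharp}.
\end{proof}

\begin{lemma}\label{taylor}
The number $\varphi=-\ln h(a)=\ln(1+\vep)-\frac\vep{1+\vep}$ satisfies
\begin{equation}\label{phi}
2\ln2-1<\frac{(1+\vep)\varphi}{\vep^2}<\frac12.
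\end{equation}
Consequently, $h(r)<h(a)$ for all $r\ge1+\vep$.
\end{lemma}

\begin{proof}
Taylor's formula with integral remainder gives
\[
(1+\vep)\varphi=(1+\vep)\ln(1+\vep)-\vep=\vep^2\int_0^1\frac{1-t}{1+\vep t}\,dt.
\]
The integral lies strictly between its values at $\vep=1$ and $\vep=0$, which are $2\ln2-1$ and
$\frac12$. Hence $h(a)h(1+\vep)=e^{-\vep^2/(1+\vep)}<e^{-2\varphi}=h(a)^2$, and so
$h(r)\le h(1+\vep)<h(a)$ for $r\ge1+\vep$.
\end{proof}

\subsection{Proof of (I) and (II)}

Since $\n\ge S_{\n}\ge\ga>1$, we have $\mh\le\mt$. Therefore
\[
\Pr\{\mh\ge(1+\vep)\mu\}\le\Pr\{\mt\ge(1+\vep)\mu\}=T(a).
\]
Under the hypotheses of (I) and (II) respectively,
\begin{align*}
\Pr\{\mt\le(1-\vep)\mu\}
 &=\Pr\left\{\n\ge\frac{b\ga-1}{\mu}+\frac1\mu\right\}\le T\left(b-\frac1\ga\right),\\
\Pr\{\mh\le(1-\vep)\mu\}
 &=\Pr\left\{\n\ge\frac{b\ga-b}{\mu}+1\right\}=T\left(b-\frac b\ga\right).
\end{align*}
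Adding the two tails and using $T(r)\le h(r)^\ga$, we obtain the bounds $Q_1(\ga)$ and $Q_b(\ga)$.

\subsection{Proof of (III) and (IV)}

Both bases in \eqref{family} lie in $(0,1)$, and neither increases with $\ga$. Hence the continuous
function $Q_c$ decreases strictly to $0$. At the left end of its domain the second term tends to $1$.
Thus $Q_c$ takes each value $\de\in(0,1)$ exactly once.

\subsection{Proof of (V)}

Since $\wh\ga>b/(b-1)$, both $\wh\ga$ and $\wh\ga/b$ lie in the domain of $Q_1$. We have
\[
Q_1(\wh\ga)<Q_b(\wh\ga)=\de<Q_1(\wh\ga/b).
\]
The first inequality holds because $h$ decreases on $[1,\infty)$. The second holds because
$Q_1(\wh\ga/b)$ has the same bases as $Q_b(\wh\ga)$ and a smaller exponent. As $Q_1$ is decreasing,
$(1-\vep)\wh\ga<\wt\ga<\wh\ga$.

Next, $\Gamma=\varphi^{-1}\ln\frac2\de$. The upper bound in \eqref{phi} gives
$\Gamma>(2\ln2)/\vep^2>1/\vep^2$, whence
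\[
b-\frac b\Gamma>\frac{1-\vep^2}{1-\vep}=1+\vep.
\]
So $\Gamma$ lies in the domain of $Q_b$, and Lemma \ref{taylor} yields
$Q_b(\Gamma)<2h(a)^\Gamma=\de$. This proves $\wh\ga<\Gamma$. The last two inequalities of the chain
follow from the lower bound in \eqref{phi} and from $4(e-2)(2\ln2-1)>2.8\times0.38>1$.

For the limits, note that $h(a)>h(b)$ by Lemma \ref{taylor}, and that $h(b-1/\wt\ga)>h(b)$. Thus
$\de=Q_1(\wt\ga)$ exceeds both $h(a)^{\wt\ga}$ and $2h(b)^{\wt\ga}$. Taking logarithms, we get
\[
\max\left\{\frac{\ln(1/\de)}{\ln(2/\de)},\ \frac{\ln h(a)}{\ln h(b)}\right\}
<\frac{\wt\ga}{\Gamma}<1.
\]
The first ratio tends to $1$ as $\de\to0$. The second tends to $1$ as $\vep\to0$, because
$\ln h(r)\sim-\frac12(r-1)^2$ as $r\to1$ and $1-a\sim b-1\sim\vep$.

\subsection{Proof of (VI) and (VII)}

Statement (VI) is \eqref{sharp} with $r=1+\vro-\mu/\ga>1$, and statement (VII) is \eqref{sharp} with
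$r=1-\vro\in(\mu,1)$. Theorem \ref{main} is proved. \qed

\section{Proof of Theorem 2}

We keep the notation of Appendix A and put $v=\ga(b-1)=\ga\vep b$. The asserted bound is
$h(a)^\ga+h(b)^\ga$, where $h(b)^\ga=b^\ga e^{-v}$.

Suppose that $v\le2$. By \eqref{phi}, $\ga\varphi<\ga\vep^2/2\le\vep(1-\vep)\le\frac14$, so
$h(a)^\ga>\frac34$. Since $\ga\ge1$, Bernoulli's inequality gives
$h(b)^\ga\ge(1+v)e^{-v}\ge3e^{-2}>\frac14$. The asserted bound then exceeds $1$.

Suppose that $v>2$. The upper tail of $\mt$ is $T(a)\le h(a)^\ga$, as before. For the lower tail, put
$y=b\ga/\mu$ and $u=\vep\mu$. Inequality \eqref{markov} with $r=b-\mu/\ga>1$ and $s=1-\vep$ reads
\[
\Pr\{\mt\le(1-\vep)\mu\}=\Pr\{\n\ge y\}\le b^\ga(1-u)^{y-1}.
\]
Since $uy=v>2$, we have $y-1>y(1-u/2)$. Moreover,
\[
-\ln(1-u)=\sum_{j\ge1}\frac{u^j}{j}\ge\sum_{j\ge1}\frac{u^j}{2^{j-1}}=\frac{u}{1-u/2}.
\]
Hence $(1-u)^{y-1}\le e^{-uy}=e^{-v}$, and the lower tail is at most $h(b)^\ga$. \qed

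\end{document}
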